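\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}

\title{Randomized Event-triggered Consensus on Digraphs with a Spanning Tree:\\ Any Dwell Time below Twice the Inverse In-degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider single-integrator agents that run the standard event-triggered consensus protocol on a fixed weighted digraph with a spanning tree. For this protocol, the best local guarantee known to us allows an agent of in-degree $d_i$ to prescribe a minimum inter-event time below $1/d_i$. We give a randomized principle under which each agent may prescribe any value below $2/d_i$. The prescribed times are always respected, and with probability one the states converge exponentially to the usual weighted average of the initial values. Each agent decides from its own state, input and in-degree and from private random numbers, with no global parameter. The constant $2$ cannot be improved on this class of graphs: if an agent with $d_i>0$ lies on no cycle and always waits at least $2/d_i$, then for some initial state no choice of trigger times gives consensus. A self-triggered implementation and two worked examples are included. The guaranteed convergence rate can be very small; it depends on the network, the random draws and a bound on the initial disagreement.
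\end{abstract}

\section{Introduction}
A network of integrators with continuous diffusive coupling reaches consensus exactly when its graph has a spanning tree \cite{OM,RB}. Event-triggered control \cite{Tab} replaces the continuous coupling by occasional broadcasts. It was applied to consensus in \cite{DFJ,SDJ,NC} and in many later papers; see the survey \cite{NGC}. That survey stresses that the exclusion of Zeno behaviour is not enough for implementation. A transmitter needs a \emph{dwell time}, that is, a lower bound $\tau_i>0$, known in advance, on all inter-event times of agent $v_i$.

Our starting point is the work of Yi, Lu and Chen \cite{YLC}. Their main theorem gives exponential consensus on every digraph with a spanning tree under principles that use no global parameter, and it excludes Zeno behaviour for two of these principles. They obtain a uniform dwell time only when the thresholds are tuned to the spectrum of the network. The closest later result is due to Berneburg and Nowzari \cite[Theorem V.1 and Remark V.2]{BN}. On strongly connected, weight-balanced digraphs, their dynamic principle lets each agent prescribe any $\tau_i<1/d_i$, where $d_i$ is its weighted degree. For $\tau_i\ge1/d_i$ they propose to redesign the weights. Update intervals proportional to $1/d_i$ also appear in the self-triggered schemes of \cite{LLJC}. Other works change the controller. Adaptive gains are used in \cite{QW}. In \cite{LJZ} any common sampling period is allowed on graphs with a spanning tree, after the weights have been scaled so that the product of period and degree is below $1/2$. Since scaling the weights rescales time, the quantity to compare is $\tau_id_i$. We know of no distributed principle for the unmodified protocol that guarantees $\tau_id_i\ge1$ on general graphs.

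In this paper the protocol, its weights and the content of its messages are those of \cite{YLC}; only the trigger times are designed. We prove the following.
(i) On every fixed digraph with a spanning tree, balanced or not, any dwell times with $\tau_id_i<2$ are achieved by a randomized principle that uses no global parameter and gives exponential consensus almost surely. Each agent can also make its long-run broadcast frequency as small as it wishes (Theorem \ref{main}).
(ii) The condition $\tau_id_i<2$ is necessary for every agent that lies on no directed cycle, even under centralized scheduling (Theorem \ref{sharp}). Moreover, deterministic principles that treat agents and signs symmetrically cannot guarantee $\tau_id_i\ge1$, even for two agents (Property \ref{symm}).
(iii) The principle has a self-triggered form with the same trigger times (Theorem \ref{self}).

The idea is to let each agent broadcast in rare bursts. A burst that overlaps no other burst acts almost as a Gauss--Seidel step, and this requires only $\tau_id_i<2$. Several ingredients have a history. Exponentially decaying thresholds come from \cite{SDJ,YLC}, and random starting times are as in ALOHA \cite{Abr}. In the root component the sampling error is passed on and absorbed slowly, much like the surplus variable of \cite{CI}. Moving through a list of controllers until a monitored bound is no longer violated is a classical device of switching adaptive control \cite{Mar,FB}. Our result concerns which dwell times are attainable. It makes no claim of fast convergence (see Remark \ref{limits}).

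Throughout, $\|\cdot\|$ is the $\ell_1$-norm or the matrix norm it induces, $\one$ is the all-ones vector, and $|J|$ is the length of an interval $J$. A subscript $S$ restricts a vector to the index set $S$, and $L_{SS}$ is the corresponding principal submatrix of $L$.

\section{Preliminaries and problem formulation}
Let $\mathcal G$ be a weighted digraph on agents $v_i$, $i\in\cI=\{1,\dots,m\}$, $m\ge2$. We write $a_{ij}>0$ if there is a link from $v_j$ to $v_i$, and $a_{ij}=0$ otherwise, with $a_{ii}=0$. The in-degree of $v_i$ is $d_i=\sum_ja_{ij}$. As in \cite{YLC}, the Laplacian has entries $L_{ij}=a_{ij}$ for $i\ne j$ and $L_{ii}=-d_i$. A \emph{root} is an agent from which every other agent can be reached. The set $\cR$ of roots is nonempty exactly when $\mathcal G$ has a spanning tree. The following facts are standard; see \cite{RB,YLC}.

\begin{lemma}\label{graph}
Suppose that $\mathcal G$ has a spanning tree. Then $\cR$ induces a strongly connected subgraph that no link enters from outside. The kernel of $L$ is spanned by $\one$. There is a unique $\xi$ with $\xi^\top L=0$ and $\xi^\top\one=1$; it is positive on $\cR$ and zero elsewhere.
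\end{lemma}

Agent $v_i$ broadcasts its state at its trigger times $0=t^i_1<t^i_2<\cdots$, of which there may be finitely many. Let $\hat x_i(t)$ be the last value it has broadcast up to and including time $t$. The system is
\begin{equation}\label{sys}
\dot x_i(t)=u_i(t),\qquad u_i(t)=\sum_{j=1}^mL_{ij}\hat x_j(t),\qquad i\in\cI .
\end{equation}
The weighted average $\nu=\xi^\top x(t)$ is constant. Given numbers $\tau_i>0$, the problem is to choose the trigger times locally so that $t^i_{k+1}-t^i_k\ge\tau_i$ for all $i,k$ and $x(t)\to\nu\one$.

We work with $e=\hat x-x$, $z=(u,e)$ and $z_i=(u_i,e_i)$. These functions are right-continuous, and $z(0)=(Lx(0),0)$. Between triggers,
\begin{equation}\label{flow}
\dot u_i=0,\qquad \dot e_i=-u_i .
\end{equation}
A trigger of $v_j$ causes the jump
\begin{equation}\label{jump}
u_i^+=u_i-L_{ij}e_j\quad\text{for all }i,\qquad e_j^+=0,\qquad e_i^+=e_i\quad\text{for }i\ne j .
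\end{equation}
Simultaneous jumps commute. Since $Lx=u-Le$ and $L$ is injective on $\{y:\xi^\top y=0\}$, there is a constant $C$, depending only on $L$, such that
\begin{equation}\label{xz}
\|x(t)-\nu\one\|\le C\|z(t)\| .
\end{equation}
An agent with $d_i=0$ is the only root and has $z_i\equiv0$. It does not trigger after time $0$. We put $\cI_+=\{i:d_i>0\}$.

\section{Event-triggered principles}
Assume that $\mathcal G$ has a spanning tree and that $0<\tau_i<2/d_i$ for $i\in\cI_+$. Each such agent picks $h_i\ge\tau_i$ with
\begin{equation}\label{h}
1<d_ih_i<2 ,
\end{equation}
numbers $\phi_i>0$ and $\varrho_i\in[1,2]$, and an integer $n_i\ge1$ such that $8n^2h_i\le2^{6n}$ for all $n\ge n_i$. One may take $\phi_i=\varrho_i=1$; we keep these parameters to show that the agents need not use the same units. The agent also draws $\omega_i$ uniformly from $[0,1]$ and $U_{i,n,k}$ uniformly from $[\frac14,\frac12]$, for $n\ge n_i$ and $k\ge0$. All draws of all agents are independent.

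\emph{Calendars.} For $n\ge n_i$, agent $v_i$ divides time into slots of length
\begin{equation}\label{T}
T_{i,n}=\varrho_i2^{(6+\omega_i)n}\in[2^{6n},2^{7n+1}] .
\end{equation}
In slot $k=0,1,\dots$ it marks the times
\begin{equation}\label{cal}
(k+U_{i,n,k})T_{i,n}+lh_i,\quad l=0,\dots,N,\qquad
N=\begin{cases}2\lceil\sqrt n\,\rceil,&\text{if $4^n$ divides $k$},\\ 2n^2,&\text{otherwise}.\end{cases}
\end{equation}
The closed interval spanned by these times is a \emph{burst}, called \emph{short} in the first case and \emph{long} in the second. It lies in $[(k+\frac14)T_{i,n},(k+\frac34)T_{i,n}]$. The set of all marked times is the calendar $\cT_{i,n}$. Its points are at least $h_i$ apart.

\emph{Levels.} For $n\ge0$ put
\[
K_n=2^{n^4},\qquad \alpha_n=2^{-11n},\qquad \delta_{i,n}(t)=\phi_iK_n\ee^{-\alpha_nt/\varrho_i}.
\]
The thresholds $\delta_{i,n}$ increase with $n$. The level of $v_i$ is the index of the first threshold that it has never violated:
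\begin{equation}\label{level}
\ell_i(t)=\min\big\{n\ge0:\ |u_i(s)|+|e_i(s)|\le\delta_{i,n}(s)\ \text{ for all }s\in[0,t)\big\}.
\end{equation}
It is nondecreasing and left-continuous, with $\ell_i(0)=0$. For $d_i=0$ we set $\ell_i\equiv0$.

\medskip\noindent
\emph{Distributed event-triggered principle.} Let $t^i_k$ be the last trigger time of $v_i$ before $t$, and let $n=\ell_i(t)$. Agent $v_i$ triggers at $t$ if and only if
\begin{equation}\label{rule}
n\ge n_i,\qquad t\in\cT_{i,n},\qquad t-t^i_k\ge\tau_i,\qquad |e_i(t^-)|>\delta_{i,n-1}(t).
\end{equation}

The dwell times hold by construction. Hence $\|z(t)\|$ grows at most exponentially, and the levels are bounded on bounded intervals. Only finitely many calendar points are therefore examined in finite time, and the solution exists and is unique on $[0,\infty)$. By (\ref{xz}) and (\ref{level}), exponential consensus will follow once we show that the levels are bounded on $[0,\infty)$.

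We first study a linear system in which a group of agents uses every point of its calendars. Fix $n\ge\max_in_i$ and write $T_i=T_{i,n}$. Let $S\subseteq\cI_+$ be nonempty, and let $J\subset[0,\infty)$ be a bounded interval, with or without its endpoints. Let $\Phi_S(J)$ be the transition matrix over $J$ of the system for $z_S=(u_S,e_S)$ that follows (\ref{flow}) and makes the jump (\ref{jump}), restricted to $S$, at every point of $\cT_{j,n}\cap J$, $j\in S$. These matrices multiply when intervals are concatenated. A burst is \emph{colliding} if it meets a burst in the level-$n$ calendar of another agent. An interval is \emph{clear} if it meets no colliding burst. These notions depend on the calendars only, not on the trajectory.

Below, $C$ and $c$ are positive constants that depend only on $L$ and on the parameters $\tau_i,h_i,\phi_i$. The value of $C$ may change from line to line. In Lemmas \ref{proper} and \ref{root}, ``large $n$'' refers to a bound that depends on $L$, the parameters and the $\omega_i$, but not on $J$. Counting jumps gives, for every $J$,
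\begin{equation}\label{crude}
\|\Phi_S(J)\|\le\ee^{C(1+|J|)} .
\end{equation}
For $j\in S$ define the nonnegative matrix $G_j$ on $\mathbb R^S$ by
\[
(G_jw)_j=0,\qquad (G_jw)_i=w_i+\frac{a_{ij}}{d_j}w_j\quad(i\ne j).
\]

\begin{lemma}\label{burst}
Let $B$ be a non-colliding burst of $v_j$, $j\in S$, with $N$ as in (\ref{cal}), and let $\epsilon=(d_jh_j-1)^N\in(0,1)$. Then
\begin{equation}\label{block}
\Phi_S(B)=\begin{bmatrix}G_j&0\\H&G_j\end{bmatrix}+\epsilon F,\qquad \|H\|\le Cn^2,\quad\|F\|\le C,
\end{equation}
and the burst replaces $u_j$ by $\epsilon(u_j+d_je_j)$. Moreover, $\|\Phi_S(J)\|\le Cn^2$ for every interval $J\subseteq B$.
\end{lemma}
\begin{proof}
Let $(u,e)$ and $(u',e')$ be the values before and after $B$, and put $g=u_j+d_je_j$. After the jump with index $l$ in (\ref{cal}), the pair of $v_j$ equals $((1-d_jh_j)^lg,\,0)$. Since $N$ is even,
\[
u_j'=\epsilon g,\qquad e_j'=0,\qquad \int_Bu_j(t)\,dt=h_jg\sum_{l=0}^{N-1}(1-d_jh_j)^l=\frac{(1-\epsilon)g}{d_j}.
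\]
For $i\ne j$, the jumps of $v_j$ preserve $u_i+a_{ij}u_j/d_j$. Thus $u_i(t)=(G_ju)_i-a_{ij}u_j(t)/d_j$ on $B$, and integration of (\ref{flow}) gives
\[
u_i'=(G_ju)_i-\epsilon\frac{a_{ij}}{d_j}g,\qquad
e_i'=(G_je)_i+\frac{a_{ij}}{d_j^2}u_j-Nh_j(G_ju)_i-\epsilon\frac{a_{ij}}{d_j^2}g .
\]
This is (\ref{block}). On an interval $J\subseteq B$, at most $h_j$ time units pass before the first jump, and afterwards $|u_j(t)|$ does not increase. By the same invariants, $\|u(t)\|$ stays below $C$ times the initial norm of $z_S$. Jumps do not increase $\|e\|$, and $|J|\le2n^2h_j$, so the last claim follows.
\end{proof}

The next lemma treats groups that omit a root. Put $T_S=\max_{i\in S}T_i$.

\begin{lemma}\label{proper}
Suppose that $\cR\not\subseteq S$. For large $n$ and every clear interval $J$,
\[
\|\Phi_S(J)\|\le2^{Cn}\ee^{-c|J|/T_S}.
\]
\end{lemma}
\begin{proof}
Only bursts of agents in $S$ are considered in this proof. Those that meet $J$ are pairwise disjoint. Put $\lambda=|J|/T_S$.

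\emph{Step 1: products of the $G_j$.} The matrix $P=[a_{ij}/d_i]_{i,j\in S}$ is substochastic. Every agent in $S$ can be reached from a root outside $S$, so all row sums of $P^m$ are less than one. Hence $(-L_{SS})^{-1}=\sum_{k\ge0}P^k\operatorname{diag}(1/d_i)$, and $\pi^\top=\one^\top(-L_{SS})^{-1}$ is positive. From $\pi^\top L_{SS}=-\one^\top$ we obtain
\[
\pi^\top G_jw=\pi^\top w-w_j/d_j .
\]
Let $G$ be a product in which every $G_j$, $j\in S$, occurs, and apply it to $w\ge0$. Coordinate $j$ does not decrease before the first application of $G_j$. Therefore
\[
\pi^\top Gw\le\pi^\top w-\sum_{j\in S}w_j/d_j\le\theta\,\pi^\top w
\]
for a constant $\theta\in(0,1)$. The matrices are nonnegative, so in the norm $\sum_i\pi_i|w_i|$ each $G_j$ has norm at most $1$ and $G$ has norm at most $\theta$. Every interval of length $2T_S$ contains a whole burst of each agent in $S$. Consequently there is $c>0$ such that the ordered product of the $G_j$ over the bursts contained in any clear interval $J'$ has norm at most $C\ee^{-4c|J'|/T_S}$.

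\emph{Step 2: whole long bursts.} Suppose that every burst meeting $J$ is long and is contained in $J$. By (\ref{T}), their number $b$ is at most $m2^{n+1}(1+\lambda)$. The matrix $\Phi_S(J)$ is a product of $b$ matrices (\ref{block}) and at most $b+1$ flow matrices $\left[\begin{smallmatrix}I&0\\-\Delta I&I\end{smallmatrix}\right]$ with $\Delta\le2T_S$. Let $\Psi(J)$ be the same product with all terms $\epsilon F$ deleted.

The matrix $\Psi(J)$ is block triangular, and Step 1 bounds its diagonal blocks. Its lower left block is a sum of at most $2b+1$ terms. Each term is a matrix $H$ or $-\Delta I$, of norm at most $2^{Cn}$, between two products of the $G_j$ over intervals of total length at least $|J|-2T_S$. Hence, for a constant $C_1$,
\[
\|\Psi(J)\|\le2^{Cn}(1+\lambda)\ee^{-4c\lambda}\le2^{C_1n}\ee^{-3c\lambda}.
\]
Now expand $\Phi_S(J)$ according to the set of bursts at which $\epsilon F$ is chosen. A term with $k$ such bursts contains $k+1$ factors $\Psi$, over intervals of total length at least $|J|-kT_S$. With $\epsilon_*=\max_j(d_jh_j-1)^{2n^2}$, this gives
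\[
\|\Phi_S(J)\|\le2^{C_1n}\ee^{-3c\lambda}\big(1+2^{Cn}\epsilon_*\big)^b .
\]
By (\ref{h}), $m2^{n+1}2^{Cn}\epsilon_*\le c$ for large $n$. So $\|\Phi_S(J)\|\le2^{Cn}\ee^{-2c\lambda}$.

\emph{Step 3: general clear intervals.} Remove from $J$ its intersections with the short bursts and with the at most two bursts that meet $J$ without being contained in it. Since $T_S/T_i\le2^{n+1}$, the number $b'$ of removed pieces is at most $2+2m(1+2^{-n}\lambda)$. Each has length at most $T_S$ and, by Lemma \ref{burst}, a transition matrix of norm at most $Cn^2$. Step 2 applies to the at most $b'+1$ remaining intervals. Thus
\[
\|\Phi_S(J)\|\le2^{Cn(1+2^{-n}\lambda)}\ee^{-2c\lambda}.
\]
The lemma follows because $n2^{-n}\to0$.
\end{proof}

Step 1 fails for $S=\cR$, where $L_{SS}$ is singular. In that case the contraction comes from the small term $\epsilon F$ of the root with the longest slots. Let $\cZ=\{z_\cR:\xi_\cR^\top u_\cR=0\}$. This subspace is invariant under (\ref{flow}) and (\ref{jump}).

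\begin{lemma}\label{root}
Suppose that $\cR$ has at least two elements and that the $\omega_i$ are distinct. For large $n$, every clear interval $J$ and every $z\in\cZ$,
\[
\|\Phi_\cR(J)z\|\le2^{Cn}\exp\big(-2^{-10n-1}|J|\big)\|z\| .
\]
\end{lemma}
\begin{proof}
All vectors in this proof are indexed by $\cR$. Let $v_p$ be the root with the largest $\omega_p$. Put $S=\cR\setminus\{p\}$ and $\gamma=\omega_p-\max_{i\in S}\omega_i>0$, so that $T_p/T_S\ge2^{\gamma n-1}$. The rows of $L_{\cR\cR}$ span $\one^\perp$. Hence there is $\psi$ such that $\sum_i\psi_iL_{ij}$ equals $1-\xi_p$ for $j=p$ and $-\xi_j$ for $j\in S$. Define
\[
\zeta=\psi^\top u+\xi^\top e,\qquad w=z_S .
\]
(Along (\ref{sys}), $\zeta=\hat x_p-\nu$.) On $\cZ$ we have
\begin{equation}\label{coord}
|u_p|\le C\|w\|,\qquad |e_p-\zeta/\xi_p|\le C\|w\| ,
\end{equation}
so $|\zeta|+\|w\|$ is a norm on $\cZ$. The value of $\zeta$ is unchanged by the flow on $\cZ$ and by the jumps of agents in $S$. A jump of $v_p$ adds $-e_p$ to $\zeta$ and $d_pe_p$ to $u_p$. Thus $\zeta+u_p/d_p$ is preserved by a non-colliding burst of $v_p$. By Lemma \ref{burst}, such a burst replaces $\zeta$ by
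\begin{equation}\label{zeta}
\zeta-\epsilon e_p+(1-\epsilon)u_p/d_p .
\end{equation}

Number consecutively the bursts of $v_p$ that are contained in $J$. Let $\zeta_k,w_k$ be the values just before the $k$th of them, and let $\epsilon_k$ be its value of $\epsilon$. For large $n$ we have $\epsilon_k\le\min\{\xi_p,\frac12\}$, so $0\le1-\epsilon_k/\xi_p\le1-\epsilon_k$. Two consecutive bursts of $v_p$ are separated by at least $T_p/2$. Between them $\zeta$ is constant and $w$ evolves by $\Phi_S$. From (\ref{coord}), (\ref{zeta}) and Lemmas \ref{burst} and \ref{proper} we obtain, for a constant $C_2$,
\[
|\zeta_{k+1}|\le(1-\epsilon_k)|\zeta_k|+C_2\|w_k\|,\qquad
\|w_{k+1}\|\le\chi_n\big(|\zeta_k|+\|w_k\|\big),
\]
where $\chi_n=2^{Cn}\exp(-c2^{\gamma n-2})$. This number is doubly exponentially small in $n$, whereas $\epsilon_k\ge(d_ph_p-1)^{2n^2}$. For large $n$, therefore, $2C_2\chi_n\le\epsilon_k/2$ and $\chi_n\le\frac14$. Then $V_k=|\zeta_k|+2C_2\|w_k\|$ satisfies
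\[
V_{k+1}\le(1-\epsilon_k+2C_2\chi_n)|\zeta_k|+(\tfrac12+\chi_n)2C_2\|w_k\|\le(1-\epsilon_k/2)V_k .
\]
For a short burst and large $n$, $\epsilon_k/2=\frac12(d_ph_p-1)^{2\lceil\sqrt n\rceil}\ge2^{-n}$. The recursion has at least $|J|/T_p-3$ steps, and at least $4^{-n}|J|/T_p-2$ of them begin with a short burst. Over all steps, $V$ is thus multiplied by at most
\[
\exp\big(1-2^{-3n}|J|/T_p\big)\le\exp\big(1-2^{-10n-1}|J|\big).
\]
Each of the two remaining ends of $J$ meets at most two bursts of $v_p$. By Lemmas \ref{burst} and \ref{proper} and the constancy of $\zeta$ between these bursts, the ends contribute a factor of at most $2^{Cn}$. If $J$ contains no whole burst of $v_p$, this last bound applies to $J$ itself, and $|J|\le2T_p$.
\end{proof}

Collisions do occur, but they are rare. Let $X_n(t)$ be the number of colliding bursts in the level-$n$ calendars that begin in $[0,t]$.

\begin{lemma}\label{coll}
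Almost surely, for all sufficiently large $n$, we have $X_n(t)\le4m^2n^42^{-12n}\,t$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Fix $i\ne j$ in $\cI_+$, and condition on $\omega_i$, $\omega_j$ and $\cT_{j,n}$. Let $Y_k$ be the indicator that the burst in slot $k$ of $v_i$ meets a burst of $v_j$. It is a function of $U_{i,n,k}$, so the $Y_k$ are independent. The slot meets at most $T_i/T_j+2$ bursts of $v_j$. Each of them is hit for a set of starting times of length at most $2n^2(h_i+h_j)$, and the starting time is uniform on an interval of length $T_i/4$. Hence $\Pr(Y_k=1)\le q:=Cn^22^{-6n}$.

For large $n$, the $Y_k$ can therefore be dominated by independent Bernoulli variables of mean $q$. The averages of those variables form a nonnegative reversed martingale, and Doob's maximal inequality gives
\[
\Pr\Big(\sup_{k\ge1}\frac{Y_0+\dots+Y_{k-1}}k>n^42^{-6n}\Big)\le\frac{q}{n^42^{-6n}}=\frac C{n^2}.
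\]
By the Borel--Cantelli lemma, this event almost surely occurs for only finitely many $n$. If $k\ge1$ bursts of $v_i$ have begun by time $t$, then $t\ge(k-\frac34)T_i\ge kT_i/4$, so $k\le4\cdot2^{-6n}t$. Summing over the pairs $(i,j)$ completes the proof.
\end{proof}

\begin{corollary}\label{decay}
Almost surely, for all sufficiently large $n$ there is a nondecreasing function $E_n$ with $1\le E_n(t)\le\ee^{\alpha_nt}$ such that
\begin{equation}\label{est}
\|\Phi_S((s,t])z\|\le\ee^{Cn^2}\frac{E_n(t)}{E_n(s)}\,\ee^{-2\alpha_n(t-s)}\|z\|,\qquad 0\le s\le t,
\end{equation}
whenever $\cR\not\subseteq S$, and also whenever $S=\cR$ and $z\in\cZ$.
\end{corollary}
\begin{proof}
The $\omega_i$ are almost surely distinct. At most $b=m+X_n(t)-X_n(s)$ colliding bursts meet $(s,t]$. They cover at most $b$ subintervals, of total length at most $Cn^2b$, on which we use (\ref{crude}). On the at most $b+1$ remaining intervals we use Lemma \ref{proper} or \ref{root}. Their decay rates $c/T_S$ and $2^{-10n-1}$ exceed $2\alpha_n$ for large $n$. For a constant $C_3$, the left side of (\ref{est}) is thus at most $\ee^{C_3n^2(b+1)}\ee^{-2\alpha_n(t-s)}\|z\|$. Take $E_n=\exp(C_3n^2X_n)$. Lemma \ref{coll} gives $E_n(t)\le\ee^{\alpha_nt}$, because $4C_3m^2n^62^{-12n}\le2^{-11n}$ for large $n$.
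\end{proof}

We now return to the principle (\ref{rule}), under which different agents may have different levels. The agents at the highest level follow the linear system above, up to disturbances that are bounded by the preceding threshold.

\begin{lemma}\label{ladder}
Almost surely, for every $\Lambda>0$ there is $n^*$ with the following property. Let $n\ge n^*$ and $\|Lx(0)\|\le\Lambda$. If $\mathcal G$ is strongly connected, or if some root has level less than $n$ at all times, then no level ever exceeds $n$.
\end{lemma}
\begin{proof}
Fix draws and $n\ge\max_in_i$ for which Corollary \ref{decay} holds. Suppose that $t^*=\sup\{t:\max_i\ell_i(t)\le n\}$ is finite. By left-continuity, all levels are at most $n$ on $[0,t^*]$. Put $\sigma_j=\sup\{t:\ell_j(t)<n\}\in[0,\infty]$. For $j\in\cI_+$ we have
\begin{equation}\label{low}
\|z_j(t)\|\le\delta_{j,n-1}(t)\quad(t<\sigma_j),\qquad
\delta_{j,n-1}(t)\le CK_{n-1}\ee^{-3\alpha_nt}\quad(t\ge0).
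\end{equation}
On $(\sigma_j,t^*]$ the level of $v_j$ is $n$, so it triggers only at points of $\cT_{j,n}$. These are at least $h_j\ge\tau_j$ apart. Hence, among them, the third condition in (\ref{rule}) can fail only at the first point $\sigma_j'$ of $\cT_{j,n}$ after $\sigma_j$.

The points $\sigma_j,\sigma_j'$ divide $[0,t^*]$ into at most $2m+1$ intervals. Let $[s_0,s_1]$ be one of them, and let $S=\{j:\sigma_j\le s_0\}\subseteq\cI_+$. By hypothesis, either $\cR\not\subseteq S$ or $S=\cR=\cI$. For $j\notin S$ and $t<s_1$, the norm $\|z_j(t)\|$ is zero or is bounded by (\ref{low}). If $S$ is nonempty, then on $(s_0,s_1)$ the vector $z_S$ follows the system that defines $\Phi_S$, with additive impulses of two kinds:
\begin{enumerate}
\item an agent $v_j$, $j\notin S$, triggers at time $s$, which adds $-L_{ij}e_j(s^-)$ to $u_i$, $i\in S$;
\item an agent $v_j$, $j\in S$, does not trigger at a time $s\in\cT_{j,n}$, which amounts to subtracting the increment of the jump (\ref{jump}).
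\end{enumerate}
In both cases $|e_j(s^-)|\le\delta_{j,n-1}(s)$, by (\ref{low}) in the first and by (\ref{rule}) in the second. So an impulse at time $s$ has norm at most $CK_{n-1}\ee^{-3\alpha_ns}$. The impulses due to $v_j$ are at least $\tau_j$ apart, and hence $\sum_s\ee^{-\alpha_ns}\le C/\alpha_n=C2^{11n}$, where the sum runs over all impulses. If $S=\cR=\cI$, then $z(s_0)$ and all impulses lie in $\cZ$, since $u=L\hat x$ and $\xi^\top L=0$.

Put $Z(t)=\ee^{2\alpha_nt}\|z(t)\|/E_n(t)$. Variation of constants, (\ref{est}) and (\ref{low}) give, for $s_0\le t<s_1$,
\[
Z(t)\le\ee^{Cn^2}\Big(Z(s_0)+K_{n-1}\sum_s\ee^{-\alpha_ns}\Big)+CK_{n-1}\le\ee^{Cn^2}\big(Z(s_0)+K_{n-1}\big).
\]
Since $\|z(s_1)\|\le C\|z(s_1^-)\|$ and $E_n$ is nondecreasing, the same bound holds at $t=s_1$ with a larger $C$. We apply it at most $2m+1$ times, starting from $Z(0)\le\Lambda$, and then use $E_n(t)\le\ee^{\alpha_nt}$. This yields
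\[
\|z(t)\|\le\ee^{Cn^2}(\Lambda+K_{n-1})\ee^{-\alpha_nt},\qquad0\le t\le t^* .
\]
Now $K_n\ge2^{n^3}K_{n-1}$. So for all $n$ beyond some $n^*$, the right side is at most $\frac12\delta_{i,n}(t)$ for every $i\in\cI_+$. By right-continuity of $z$, the inequalities $\|z_i(t)\|\le\delta_{i,n}(t)$ then persist for some time after $t^*$. This contradicts the definition of $t^*$.
\end{proof}

\begin{theorem}\label{strong}
Let $\mathcal G$ be strongly connected, let $0<\tau_i<2/d_i$ for all $i$, and let the agents use (\ref{rule}). Almost surely, for every $\Lambda>0$ there is $n$ such that, whenever $\|Lx(0)\|\le\Lambda$, all levels stay at most $n$ and
\begin{equation}\label{conv}
\|x(t)-\nu\one\|\le CK_n\ee^{-\alpha_nt/2},\qquad t\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
Take $n=n^*$ in Lemma \ref{ladder}. By (\ref{level}), $\|z_i(t)\|\le\phi_iK_n\ee^{-\alpha_nt/2}$ for all $i$ and $t$. Now use (\ref{xz}).
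\end{proof}

The second alternative in Lemma \ref{ladder} covers reducible topologies, and gives our main result.

\begin{theorem}\label{main}
Let $\mathcal G$ have a spanning tree, let $\tau_i>0$ satisfy $\tau_id_i<2$ for all $i$, and let the agents in $\cI_+$ use (\ref{rule}). Then $t^i_{k+1}-t^i_k\ge\tau_i$ for all $i$ and $k$, whatever the draws. Moreover, the following hold with probability one.
\begin{enumerate}
\item[(i)] For every $\Lambda>0$ there are $M,\alpha>0$ such that every solution of (\ref{sys}) with $\|Lx(0)\|\le\Lambda$ satisfies
\[
\Big|x_i(t)-\sum_{j\in\cR}\xi_jx_j(0)\Big|\le M\ee^{-\alpha t},\qquad i\in\cI,\ t\ge0 .
\]
\item[(ii)] For every initial state and every $i\in\cI_+$,
\[
\limsup_{t\to\infty}\frac{\#\{k:t^i_k\le t\}}t\le(2n_i^2+1)2^{-6n_i}.
\]
Agent $v_i$ can make this bound arbitrarily small by its choice of $n_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
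The dwell times are enforced by (\ref{rule}). Fix $\Lambda$. If there is a single root, its level is always $0$. Otherwise the roots form a closed, strongly connected system of the form (\ref{sys}), and Theorem \ref{strong} bounds their levels uniformly for $\|Lx(0)\|\le\Lambda$. In either case choose $n\ge n^*$ larger than the bound on the levels of the roots. By Lemma \ref{ladder}, no level in the whole network exceeds $n$. Then (\ref{conv}) follows as before, which proves (i).

The level of $v_i$ is nondecreasing and bounded, so it is eventually equal to some $n$. If $n<n_i$, the agent never triggers after time $0$. Otherwise it eventually triggers at most $2n^2+1$ times per slot, and slots have length at least $2^{6n}$. Since $(2n^2+1)2^{-6n}$ decreases in $n$, (ii) follows.
\end{proof}

\begin{remark}
The proof of (i) uses nothing about an agent whose level is below $n_i$, except that it respects $\tau_i$. During that phase the agent need not be silent. It may run any well-posed rule with dwell time $\tau_i$, and (i) remains true. The principle can thus be used as a safeguard, which takes over from a preferred rule only if the threshold $\delta_{i,n_i-1}$ is violated.
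\end{remark}

\begin{remark}\label{limits}
The numbers $M$ and $\alpha$ depend on $L$, the parameters, the draws and $\Lambda$. The exponents in $T_{i,n}$, $K_n$ and $\alpha_n$ were chosen to keep the proof short. The resulting rate can be extremely small and the transient very large. When $\tau_id_i<1$ suffices on a strongly connected balanced graph, the principle of \cite{BN} is the more practical one. We do not treat noise, delays or switching graphs.
\end{remark}

Next we show that the constant $2$ in Theorem \ref{main} is the largest possible.

\begin{theorem}\label{sharp}
Suppose that $d_i>0$ and that $v_i$ lies on no directed cycle. Let $x_i(0)=1$ and $x_j(0)=0$ for $j\ne i$. Then no choice of non-Zeno trigger times with $t^i_{k+1}-t^i_k\ge2/d_i$ for all $k$ leads system (\ref{sys}) to consensus.
\end{theorem}
\begin{proof}
Consider the agents from which a path of positive length leads to $v_i$. This set is nonempty, does not contain $v_i$, and contains the in-neighbours of each of its members. All its states therefore remain zero. Hence $\dot x_i=-d_i\hat x_i$ and
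\[
x_i(t^i_{k+1})=\big[1-d_i(t^i_{k+1}-t^i_k)\big]x_i(t^i_k),
\]
so $|x_i(t^i_k)|\ge1$ for all $k$. If $v_i$ triggers infinitely often, then $x_i$ does not tend to zero. If it has a last trigger time, then $|x_i(t)|\to\infty$.
\end{proof}

Theorems \ref{main} and \ref{sharp} together settle the acyclic case.

\begin{corollary}
On an acyclic digraph with a spanning tree, consensus can be reached from every initial state with dwell times $\tau_1,\dots,\tau_m$ if and only if $\tau_id_i<2$ for all $i$.
\end{corollary}

Any list of incoming weights occurs at some agent of such a graph. So a principle that works on all graphs with a spanning tree cannot promise an agent, on the basis of its own weights, a dwell time of $2/d_i$ or more. We do not claim that $2/d_i$ is the limit for an agent that is known to lie on a cycle.

The next observation explains the bound $1/d_i$ in earlier work, and shows why (\ref{rule}) has to break a symmetry.

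\begin{property}\label{symm}
Let $m=2$, $a_{12}=a_{21}=d>0$ and $x(0)=(1,-1)^\top$. Suppose that both agents use the same deterministic causal rule, and that its decisions do not change when the signs of all states are reversed. If all inter-event times are at least $1/d$, then consensus is not reached.
\end{property}
\begin{proof}
By induction over the trigger times, the two agents trigger together and $x_2=-x_1$. Hence $x_1(t_{k+1})=[1-2d(t_{k+1}-t_k)]x_1(t_k)$, and we conclude as in Theorem \ref{sharp}.
\end{proof}

With equal parameters, the principles of \cite{YLC} and \cite{BN} have both symmetries.

\section{Distributed self-triggered principles}
Definition (\ref{level}) seems to require continuous monitoring, but this can be avoided. From any time $s$ until $v_i$ next triggers or receives a message, $u_i$ is constant and $e_i(t)$ equals
\[
\tilde e_i(t)=e_i(s)-(t-s)u_i(s).
\]
The agent can therefore predict when threshold $n$ would be violated:
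\[
\vartheta_n=\inf\big\{t\ge s:\ |u_i(s)|+|\tilde e_i(t)|>\delta_{i,n}(t)\big\},\qquad\inf\emptyset=\infty .
\]

\noindent\emph{Distributed self-triggered principle.} Agent $v_i$, $i\in\cI_+$, starts with $s=0$ and $n=0$.
\begin{enumerate}
\item While $\vartheta_n=s$, increase $n$ by one.
\item If $n\ge n_i$, let $t'$ be the first point of $\cT_{i,n}\cap(s,\vartheta_n]$ that is at least $\tau_i$ after the last trigger and satisfies $|\tilde e_i(t')|>\delta_{i,n-1}(t')$. If $n<n_i$, or if there is no such point, put $t'=\infty$.
\item Wait until $t'$, $\vartheta_n$ or the next incoming message, whichever comes first. Trigger if that time is $t'$. Then update $u_i$ and $e_i$, let $s$ be the current time, and return to step 1.
\end{enumerate}

\begin{theorem}\label{self}
Under the assumptions of Theorem \ref{main}, and with the same draws, the self-triggered principle produces the same trigger times as (\ref{rule}). All conclusions of Theorem \ref{main} therefore hold for it. Almost surely, each agent wakes up only finitely often at times when it neither sends nor receives.
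\end{theorem}
\begin{proof}
We use induction over the wake-up times. Suppose that the stored value at time $s$ is $\ell_i(s)$, and let $s'$ be the next wake-up time. The prediction is exact on $[s,s')$. Every threshold discarded in step 1 is violated at $s$ or at times arbitrarily close to $s$ on the right. The retained threshold is respected on $[0,s')$. Hence $\ell_i=n$ on $(s,s']$, and step 2 tests exactly (\ref{rule}) on that interval. A wake-up without a trigger or a message occurs at $\vartheta_n$ and raises the level. This happens finitely often on bounded intervals, and almost surely finitely often in total.
\end{proof}

\section{Examples}
The first example shows the effect of bursts in a case that can be solved by hand. Take two agents with $a_{12}=a_{21}=1$, and let $1<h<2$. If both trigger simultaneously with period $h$, their difference is multiplied by $1-2h<-1$ in each period, and the system diverges.

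Now let them take turns. One agent triggers three times, at spacing $h$. After a pause of length $1$ the other does the same, and so on. All inter-event times are again at least $h$. Put $\epsilon=(h-1)^2$, and let $g_k$ be the input of the active agent just after the first trigger of turn $k$. At that moment the error of the other agent is $-\epsilon g_{k-1}$, accumulated during the preceding pause. Since $u_1=-u_2$, this error grows by $(1-\epsilon)g_k$ during the turn and by $\epsilon g_k$ during the next pause. At the end of that pause the input of the other agent is $-\epsilon g_k$. By (\ref{jump}),
\[
g_{k+1}=(1-\epsilon)g_k-\epsilon g_{k-1}.
\]
Both characteristic roots lie in the open unit disc for every $\epsilon\in(0,1)$, so consensus is reached exponentially. For $h=3/2$ and $x(0)=(0,1)^\top$, with $v_1$ starting at time $0$, we find $g_0=1$, $g_1=3/4$ and $g_2=5/16$. The roots have modulus $1/2$, so the disagreement is $O(2^{-t/4})$. With simultaneous triggers at the same spacing it doubles every $3/2$ time units. This schedule is coordinated in advance; the purpose of (\ref{rule}) is to obtain consensus without such coordination and without knowledge of the graph.

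The second example is the unbalanced network used in \cite{YLC},
\[
L=\begin{bmatrix}-7&3&0&4\\1&-3&0&2\\0&2&-7&5\\0&0&4&-4\end{bmatrix},\qquad
\xi=\tfrac1{131}(4,28,36,63)^\top .
\]
Here the values $1/d_i$ are $1/7$, $1/3$, $1/7$ and $1/4$. Theorem \ref{main} allows, for instance, the dwell times $(\tau_1,\dots,\tau_4)=(0.28,\,0.66,\,0.28,\,0.49)$, with $h_i=\tau_i$ and $n_i=\phi_i=\varrho_i=1$. Almost surely, all states then converge exponentially to $\xi^\top x(0)$.

\section{Conclusion}
For the standard event-triggered protocol on a fixed digraph with a spanning tree, every agent can prescribe any dwell time below $2/d_i$. A randomized principle without global parameters achieves this with almost sure exponential consensus, in event-triggered and in self-triggered form. This doubles the range obtained in \cite{BN} for strongly connected balanced graphs, and it holds under the graph assumption of \cite{YLC}. The constant $2$ is optimal for this class of graphs. It remains open how fast a local principle can converge when $1\le\tau_id_i<2$, and whether the whole range survives noise and delays.

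\begin{thebibliography}{99}
\bibitem{Abr} N. Abramson. The ALOHA system: another alternative for computer communications. \emph{Proc. AFIPS Fall Joint Computer Conference}, 281--285, 1970.
\bibitem{BN} J. Berneburg and C. Nowzari. Robust dynamic event-triggered coordination with a designable minimum interevent time. \emph{IEEE Trans. Automat. Control}, 66:3417--3428, 2021. Numbering as in arXiv:1903.04734.
\bibitem{CI} K. Cai and H. Ishii. Average consensus on general strongly connected digraphs. \emph{Automatica}, 48:2750--2761, 2012.
\bibitem{DFJ} D. V. Dimarogonas, E. Frazzoli and K. H. Johansson. Distributed event-triggered control for multi-agent systems. \emph{IEEE Trans. Automat. Control}, 57:1291--1297, 2012.
\bibitem{FB} M. Fu and B. R. Barmish. Adaptive stabilization of linear systems via switching control. \emph{IEEE Trans. Automat. Control}, 31:1097--1103, 1986.
\bibitem{LLJC} B. Liu, W. Lu, L. Jiao and T. Chen. Structure-based self-triggered consensus in networks of multiagents with switching topologies. arXiv:1501.07349, 2015.
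\bibitem{LJZ} K. Liu, Z. Ji and X. Zhang. Event-triggered consensus of multi-agent systems under directed topology based on periodic sampled-data. arXiv:1812.09476, 2018.
\bibitem{Mar} B. M{\aa}rtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Systems Control Lett.}, 6:87--91, 1985.
\bibitem{NC} C. Nowzari and J. Cort\'es. Distributed event-triggered coordination for average consensus on weight-balanced digraphs. \emph{Automatica}, 68:237--244, 2016.
\bibitem{NGC} C. Nowzari, E. Garcia and J. Cort\'es. Event-triggered communication and control of networked systems for multi-agent consensus. \emph{Automatica}, 105:1--27, 2019.
\bibitem{OM} R. Olfati-Saber and R. M. Murray. Consensus problems in networks of agents with switching topology and time-delays. \emph{IEEE Trans. Automat. Control}, 49:1520--1533, 2004.
\bibitem{QW} Y.-Y. Qian and Y. Wan. Design of distributed adaptive event-triggered consensus control strategies with positive minimum inter-event times. \emph{Automatica}, 133:109837, 2021.
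\bibitem{RB} W. Ren and R. W. Beard. Consensus seeking in multiagent systems under dynamically changing interaction topologies. \emph{IEEE Trans. Automat. Control}, 50:655--661, 2005.
\bibitem{SDJ} G. S. Seyboth, D. V. Dimarogonas and K. H. Johansson. Event-based broadcasting for multi-agent average consensus. \emph{Automatica}, 49:245--252, 2013.
\bibitem{Tab} P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. \emph{IEEE Trans. Automat. Control}, 52:1680--1685, 2007.
\bibitem{YLC} X. Yi, W. Lu and T. Chen. Distributed event-triggered consensus for multi-agent systems with directed topologies. arXiv:1407.3075, 2014.
\end{thebibliography}

\end{document}
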